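# Largest Coefficients Beat Low Rank: The Exact Exchange Rate for Gaussian Weight Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) and location-aware cosine adaptation (LoCA) compress a weight update in two classical ways: one truncates its singular values, and the other keeps its largest transform coefficients. The existing comparison between them assumes i.i.d. Gaussian entries. We compare the two principles for every covariance. For any centered Gaussian $p\times q$ matrix, its $r(p+q)$ largest coefficients in an eigenbasis of the covariance give a mean squared error no larger than that of the best rank-$r$ approximation. The least number of coefficients with this guarantee is exactly $r(p+q-r)$ for complex matrices. The same value is exact for real matrices, except possibly for ranks within $O(\sqrt{q\log q})$ of full rank. Thus, at LoRA's own parameter count, optimally located cosine coefficients are at least as expressive as LoRA for every Gaussian power spectrum. For large square matrices and small rank, fixed locations need twice as many coefficients. The proof shows that the truncated SVD is no better than a linear filter with essentially as many degrees of freedom, and that coefficient selection is at least as good as this filter.

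## 1 Introduction

Parameter-efficient fine-tuning restricts the update $W\in\mathbb R^{p\times q}$ of a pre-trained weight to a small family. LoRA (Hu et al., 2022) uses matrices of rank $r$, described by $r(p+q)$ numbers. FourierFT (Gao et al., 2024) uses a few frequency components at fixed locations. LoCA (Du et al., 2025) uses the discrete cosine transform (DCT) and also learns the locations.

Du et al. asked which family better approximates a fully fine-tuned update. They modeled the update by i.i.d. Gaussian entries, reduced the question to an inequality between integrals, and checked that inequality numerically for a range of sizes. Their answer favors selected frequency components. However, the gain comes from the extreme values of a flat spectrum, and low-rank methods are designed for structured matrices. Reported spectra of updates range from nearly flat (Zhang et al., 2026) to locally peaked (Wang et al., 2026). The question is therefore whether some covariance structure can give low rank the advantage.

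We show that none can, provided the transform diagonalizes the covariance and is given as many coefficients as LoRA has parameters. The inequality between the errors has constant one and holds in every dimension. We also determine the exchange rate between ranks and coefficients. It equals the dimension of the set of rank-$r$ matrices, always in the complex case and at all but the highest ranks in the real case.

## 2 Preliminaries on Gaussian Weight Updates

Throughout, $1\le r<q\le p$ and
$$n=pq,\qquad k=q-r,\qquad d=r(p+q-r)=pr+rk .$$
The norm $\|\cdot\|$ is the Frobenius norm. Let $W$ be a centered Gaussian $p\times q$ matrix, either real or circularly symmetric complex. Its $n\times n$ covariance $\Sigma$ is arbitrary, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. In an orthonormal eigenbasis of $\Sigma$, called a Karhunen–Loève basis, $W$ has coefficients $\sqrt{\lambda_l}\,g_l$ with independent standard Gaussians $g_l$.

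We compare three reconstruction errors:
$$L_R(W)=\min_{\operatorname{rank}V\le r}\|W-V\|^2,\qquad 
L^{\rm top}_N=\mathbb E\min_{|S|=n-N}\sum_{l\in S}\lambda_l|g_l|^2,\qquad 
L^{\rm fix}_N=\sum_{l>N}\lambda_l .$$
The first is the error of the best LoRA fit, chosen after seeing $W$. The second keeps the $N$ largest coefficients of each sample. The third keeps the $N$ best locations chosen in advance. The last two are zero for $N\ge n$.

The *exchange rate* $N^\star(p,q,r)$ is the least $N$ such that $L_N^{\rm top}\le\mathbb E L_R(W)$ for every $\Sigma$. Define $N^{\rm fix}(p,q,r)$ in the same way from $L_N^{\rm fix}$. We count coefficients only. The basis is shared between samples, and the cost of locations is discussed below.

## 3 Comparison between Coefficient Selection and Low-Rank Adaptation

**Theorem 1.**

1. *For complex matrices, $N^\star=r(p+q-r)$ for all $p,q,r$.*
2. *For real matrices, $r(p+q-r)\le N^\star\le r(p+q)$ for all $p,q,r$.*
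3. *For real matrices, $N^\star=r(p+q-r)$ if*
$$p-r\ge C\sqrt{q\log q}\qquad\text{or}\qquad r\le\frac{p+q}{10(\sqrt q+2)},$$
*where $C$ is an absolute constant (one may take $C=710$).*

*With fewer than $r(p+q-r)$ coefficients, the ratio $L_N^{\rm top}/\mathbb EL_R(W)$ is unbounded, even among covariances that are diagonal in the DCT basis.*

For a $4096\times4096$ weight, the second condition in part 3 covers all $r\le12$. Keeping the largest coefficients requires no knowledge of the variances, so the theorem also passes to mixtures.

**Corollary 1.** *Suppose the orthonormal DCT coefficients of $W$ are $s_{ij}g_{ij}$, where the $g_{ij}$ are independent standard Gaussians and $(s_{ij})$ is any square-integrable random array independent of them. Let $\hat W_D$ keep the $r(p+q)$ largest DCT coefficients. Then*
$$\mathbb E\|W-\hat W_D\|^2\le\mathbb E\min_{\operatorname{rank}V\le r}\|W-V\|^2 .$$

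To prove this, condition on $(s_{ij})$ and apply part 2. The corollary covers every deterministic power spectrum, independent Laplace coefficients, and spectra that vary arbitrarily from task to task.

Theorem 1 likewise covers every centered stationary Gaussian field on a discrete torus, using the real Fourier basis. Since $\Sigma$ is arbitrary, it also applies after any rearrangement of the entries, and hence to sums of $r$ Kronecker products (Van Loan and Pitsianis, 1993).

Both hypotheses matter. If the basis does not diagonalize the covariance, low rank can win: a matrix with a single nonzero row has rank one and, in general, a dense DCT. Independence alone is also insufficient. For $K\times K$ independent signs and $r=o(K)$, rank $r$ captures energy at least $(4-o(1))Kr$ by the Marchenko–Pastur law, whereas $2Kr$ coefficients capture $2Kr$.

The next result measures the value of adapting the locations.

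**Theorem 2.** *For real matrices, $N^{\rm fix}\le 2d+2\lceil r\sqrt{k/2}\,\rceil$. If $p=q=K\to\infty$ and $r=o(K)$, then $N^{\rm fix}/N^\star\to2$.*

Du et al. count only coefficients in their experiments. In their theory they also charge one parameter per location, which leaves $r(p+q)/2<d$ coefficients. Theorem 1 shows that their i.i.d. conclusion at this halved budget does not extend to all spectra, while at the full budget it does. By Theorem 2, a charge of one parameter per location asymptotically cancels the worst-case benefit of adapting the locations.

## 4 Reduction to Linear Filters

We compare both methods with a deterministic positive semidefinite operator $H$ on the $n$-dimensional space of matrices. The error of this linear filter is $\mathbb E\|W-HW\|^2$, and its number of degrees of freedom is $\operatorname{tr}H$.

For $N<n$, let $\tau_N(H)$ be the sum of the $n-N$ smallest eigenvalues of $H$. This function is monotone, concave and positively homogeneous, hence superadditive. For $0\le\kappa<1$, set
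$$\Phi_{N,\kappa}=\inf\big\{\mathbb E\|W-HW\|^2:\ H\succeq0,\ \operatorname{tr}H-\kappa\,\tau_N(H)\le N\big\}.$$

### 4.1 From a Linear Filter to Coefficient Selection

**Proposition 1.** *Let $1\le N<n$. Then $L_N^{\rm top}\le\Phi_{N,0}$ in the complex case, and $L_N^{\rm top}\le\Phi_{N,0.15}$ in the real case.*

The proof, in Appendix A, rounds the fractional gains of the filter to a set of exactly $N$ coefficients. The coefficients themselves serve as the source of randomness.

### 4.2 From the Truncated SVD to a Linear Filter

We smooth the truncated SVD by exponential weights. Let $\beta=1$ in the real case and $\beta=2$ in the complex case. For a fixed matrix $W$ and $\sigma>0$, write $\langle\cdot\rangle$ for the average over rank-$r$ orthogonal projections $P$ of size $q\times q$, with density proportional to
$$\exp\big(\beta\|WP\|^2/(2\sigma)\big)$$
relative to the invariant measure. Define
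$$F(W)=W\langle P\rangle,\qquad H(W)=DF(W),\qquad 
\mathcal E(W)=\frac{\langle\|W-WP\|^2\rangle-L_R(W)}{\sigma},$$
where $DF$ is the real derivative. Let $f(W)$ be the sum of the $k$ smallest eigenvalues of $\langle P\rangle$.

The Grassmannian has dimension $rk$ over the base field. The first lemma compares the excess $\mathcal E$ with this dimension, uniformly in $W$ and $\sigma$.

**Lemma 1.** *In the complex case, $\mathcal E\le rk$. In the real case, $\mathcal E-rk$ is at most each of*
$$\text{(a) } r\sqrt{\tfrac k2\min(1,f)},\qquad 
\text{(b) } r\Big(1+\sqrt{\tfrac{k+2}2}\Big)f,\qquad 
\text{(c) } 53\sqrt{q\log q}\;f .$$

The second lemma shows that when $f$ is large, so is the tail of the spectrum of $H(W)$. This will pay for the additional excess in the real case.

**Lemma 2.** *In the real case,*
$$\tau_d(H(W))\ge\tfrac12\max(p-r,\ p+q-3r)\,f(W).$$
*If $d+r^2<n$, then also $\tau_{d+r^2}(H(W))\ge(k-r^2)f(W)$.*

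These lemmas are proved in Appendices B and C.

**Proposition 2.** *Let $d\le N<n$ and $0\le\kappa<1$, with $\kappa=0$ in the complex case. Suppose that for every matrix $W$ and every $\sigma>0$,*
$$\mathcal E(W)-rk\le N-d+\kappa\,\tau_N(H(W)).\tag{1}$$
*Then $\Phi_{N,\kappa}\le\mathbb EL_R(W)$ for every covariance.*

*Proof.* Differentiation gives
$$H(W)[V]=V\langle P\rangle+\frac\beta\sigma\operatorname{Cov}(WP)[V],\tag{2}$$
where the covariance is a real operator, taken under $\langle\cdot\rangle$. Thus $H(W)\succeq0$. The trace of the covariance is $\langle\|W-WP\|^2\rangle-\|W-F(W)\|^2$.

Put $\bar H=\mathbb EH(W)$. In the complex case, circular symmetry makes $\bar H$ complex linear, and its complex trace is half its real trace. In both cases,
$$\mathbb EL_R(W)-\mathbb E\|W-F(W)\|^2=\sigma\big(\operatorname{tr}\bar H-pr-\mathbb E\,\mathcal E(W)\big).\tag{3}$$

Both $F$ and $DF$ grow at most polynomially. Gaussian integration by parts shows that $F(W)-\bar HW$ is uncorrelated with $W$. Therefore
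$$\mathbb E\|W-\bar HW\|^2\le\mathbb E\|W-F(W)\|^2.\tag{4}$$

The function $\Gamma(\sigma)=\operatorname{tr}\bar H-\kappa\tau_N(\bar H)$ is continuous. It is below $N$ for large $\sigma$, because $\operatorname{tr}\bar H\to pr$.

If $\Gamma(\sigma)=N$ for some $\sigma$, then concavity of $\tau_N$ and (1) give
$$\operatorname{tr}\bar H\ge N+\kappa\,\mathbb E\tau_N(H(W))\ge pr+\mathbb E\,\mathcal E(W).$$
The claim follows from (3) and (4).

Otherwise $\Gamma(\sigma)<N$ for all $\sigma$. Then (4) and Jensen's inequality give $\Phi_{N,\kappa}\le\mathbb EL_R(W)+\sigma\,\mathbb E\,\mathcal E(W)$. By Lemma 1, $\mathcal E$ is uniformly bounded, so we may let $\sigma\to0$. ∎

### 4.3 Proof of Theorem 1

**Upper bounds.** By Propositions 1 and 2, it suffices to check (1). In the complex case, Lemma 1 gives (1) with $N=d$.

In the real case take $\kappa=0.15$. For part 2, let $N=d+r^2=r(p+q)$, which we may assume is less than $n$. Put $y=\min(1,f)$. Lemma 2 and $\tau_N\ge0$ give
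$$r^2+\kappa\tau_N(H(W))\ge r^2+\kappa(k-r^2)y\ge0.85\,r^2+0.15\,ky\ge r\sqrt{0.51\,ky}.$$
Now (1) follows from Lemma 1(a).

For part 3, let $N=d$. Under the first condition, $0.075(p-r)\ge53\sqrt{q\log q}$, so Lemmas 1(c) and 2 give (1). Under the second,
$$r\Big(1.225+\sqrt{\tfrac{k+2}{2}}\Big)\le0.75\,r(\sqrt q+2)\le0.075(p+q),$$
so Lemmas 1(b) and 2 give (1).

**Lower bound.** Let $A_1,A_2,A_3$ be independent standard Gaussian blocks, with $A_1$ of size $r\times r$. For $t\ge1$ put
$$W_t=\begin{pmatrix}tA_1&A_2\\A_3&0\end{pmatrix}.$$
This matrix has exactly $d$ nonzero entries, which are independent. For $N<d$, the error $L_N^{\rm top}$ is positive and nondecreasing in $t$.

Replacing the zero block by $A_3A_1^{-1}A_2/t$ gives a matrix of rank $r$. Hence $L_R(W_t)\to0$ almost surely. Since $L_R(W_t)\le\|A_3\|^2$, also $\mathbb EL_R(W_t)\to0$. The two-dimensional DCT preserves rank and norm, so $W_t$ may be read as a matrix of DCT coefficients. ∎

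### 4.4 Proof of Theorem 2

Let $N=d+\lceil r\sqrt{k/2}\rceil$, and assume $2N<n$, since otherwise there is nothing to prove. Lemma 1(a) and Proposition 2 give $\Phi_{N,0}\le\mathbb EL_R(W)$.

Take $H\succeq0$ with $\operatorname{tr}H\le N$. Let $h_l\ge0$ be its diagonal entries in the eigenbasis of $\Sigma$, and put $\theta=\lambda_{2N}$. Since $\lambda(1-h)^2+2\theta h\ge\min(\lambda,\theta)$ for $h\ge0$,
$$\mathbb E\|W-HW\|^2\ge\sum_l\lambda_l(1-h_l)^2\ge\sum_l\min(\lambda_l,\theta)-2\theta N=L_{2N}^{\rm fix}.$$
This proves the upper bound.

For $\Sigma=I$, the number $N^{\rm fix}$ must be at least the expected sum of the $r$ largest squared singular values. When $p=q=K$ and $r=o(K)$, the Marchenko–Pastur law makes this at least $(4-o(1))Kr=(2-o(1))d$. Finally, $N^\star=(1+o(1))d$ by Theorem 1. ∎

## 5 Related Work

The closest work is Du et al. (2025), who posed the comparison and treated white Gaussian updates, along with simulations of an equicorrelated model. The energy captured by rank-$r$ projections under white noise was studied by Giraud (2011) and Rohde (2011). For independent entries with arbitrary variances, Latała, van Handel and Youssef (2018) determine Schatten norms up to constant factors. Such estimates do not control the residual when it is a small part of the total energy. We know of no earlier comparison with coefficient selection that holds for every covariance.

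Mallat and Zeitouni (2011) conjectured that the Karhunen–Loève basis is the best orthonormal basis for coefficient selection. Litvak and Tikhomirov (2018) proved this up to a constant factor in the error. Gao, Ji and Liu (2026) proved it up to a factor $1+O(N^{-1/2})$ in the retained energy. Our competitor is the variety of low-rank matrices, and we neither use nor prove that conjecture.

Several tools are borrowed. Combining exponential weights with Stein's identity follows Leung and Barron (2006). The weights form a matrix Bingham distribution, whose excess has been bounded in private PCA (Chaudhuri et al., 2013; Leake et al., 2021). The derivative computation in Appendix C is standard for spectral maps (Candès et al., 2013). Appendix A adapts the pivotal sampling of Deville and Tillé (1998).

## 6 Conclusion

For Gaussian updates, selecting coefficients in an eigenbasis of the covariance is always at least as expressive as LoRA at LoRA's parameter count. We have identified the least sufficient count for all complex matrices, and for real matrices in the ranges of Theorem 1. Whether $N^\star=d$ in every remaining real case is open. The results concern best approximations and do not assert that a particular training procedure finds the best locations.

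## Appendix A. Proof of Proposition 1

Throughout this appendix, $Z,Z_1,\dots,Z_n$ are independent exponentials of mean one.

**Lemma 3.** *Let $c\in[0,1]^n$ have integer sum $m$. There is a set $S=S(Z_1,\dots,Z_n)$ of size exactly $m$ such that, for every $l$ and every nondecreasing $G\ge0$,*
$$\mathbb E[G(Z_l)\mathbf 1_{l\in S}]\le c_l\,\mathbb EG(c_lZ).$$

*Proof.* We use induction on $n$. An index with $c_l=1$ is put in $S$, and one with $c_l=0$ is left out. In either case it is removed. If there is no such index, then $n\ge2$ and $c_1,c_2\in(0,1)$.

Given positive $\alpha_1,\alpha_2$ with sum one, put $T=\min(Z_1/\alpha_1,Z_2/\alpha_2)$. Call the minimizing index the winner. For the other index $j$, put $Z'=Z_j-\alpha_jT$. By memorylessness, $T$, $Z'$ and the winner are independent. Both $T$ and $Z'$ are standard exponentials, and $i$ wins with probability $\alpha_i$.

*Case 1: $c_1+c_2\le1$.* Set $c_0=c_1+c_2$ and $\alpha_i=c_i/c_0$. Replace the two indices by one index with variable $T$ and weight $c_0$, and apply the induction hypothesis. If the new index is selected, put the winner in $S$. Then
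$$\mathbb E[G(Z_1)\mathbf 1_{1\in S}]\le\alpha_1c_0\,\mathbb EG(\alpha_1c_0Z)=c_1\mathbb EG(c_1Z).$$

*Case 2: $c_1+c_2>1$.* Set $c_0=c_1+c_2-1$ and $\alpha_i=(c_i-c_0)/(1-c_0)$. Put the winner in $S$. Replace the two indices by one index with variable $Z'$ and weight $c_0$. If it is selected, put the loser in $S$ too. Since $\alpha_2c_0=c_1-\alpha_1$ and $c_0\le c_1$,
$$\mathbb E[G(Z_1)\mathbf 1_{1\in S}]\le\alpha_1\mathbb EG(\alpha_1T)+(c_1-\alpha_1)\mathbb EG(\alpha_1T+c_1Z').$$
The right side equals $c_1\mathbb EG(c_1Z)$, by the identity of Laplace transforms
$$\frac1{1+\alpha_1s}\Big(\alpha_1+\frac{c_1-\alpha_1}{1+c_1s}\Big)=\frac{c_1}{1+c_1s}.$$

Index 2 is handled symmetrically in both cases. ∎

Write $|g_l|^2=G(Z_l)$ with $G$ increasing, and put $\mu(c)=c\,\mathbb EG(cZ)$. In the complex case, $G(z)=z$ and $\mu(c)=c^2$.

**Lemma 4.** *In the real case, $\mu(c)\le\big(c-0.18\,c(1-c)\big)^2$ for $0\le c\le1$.*

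*Proof.* Here $G(z)=s^2$, where $z=-\log\mathbb P(|g|>s)$. The derivative $ds/dz$ is the Mills ratio
$$m(s)=\int_0^\infty \exp(-su-u^2/2)\,du,$$
which satisfies $m'=sm-1$. Hence $G'=2sm$ and $G''=2mm''$. The integral shows that $m$ and $m''$ are positive and decreasing, so $G'$ is concave.

Therefore $J(c)=\mu(c)/c^2=\mathbb EG'(cZ)$ is concave, with $J(1)=1$. Integrating by parts, first for $Z$ and then for $s=|g|$, gives
$$1+J'(1)=\mathbb E[ZG'(Z)]=\operatorname{Cov}(Z,G(Z))=\mathbb E[s/m(s)].$$

Sampford (1953) proved that $1/m(s)\ge(3s+\sqrt{s^2+8})/4$ for $s\ge0$. Put $Y=8+2Z$. Hölder's inequality gives $\mathbb E\sqrt Y\ge(\mathbb EY)^{3/2}/(\mathbb EY^2)^{1/2}>3.1$. Thus
$$1+J'(1)\ge\tfrac34+\tfrac14\sqrt{2/\pi}\;\mathbb E\sqrt Y>1.36 .$$
By concavity, $J(c)\le1-0.36(1-c)\le(1-0.18(1-c))^2$. ∎

*Proof of Proposition 1.* Let $H$ be admissible for $\Phi_{N,\kappa}$, with eigenvalues $h_1\ge\dots\ge h_n\ge0$. Put $b_l=\max(1-h_l,0)$. The trace rearrangement inequality and the constraint on $H$ give
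$$\mathbb E\|W-HW\|^2\ge\sum_l\lambda_lb_l^2,\qquad 
\sum_{l\le N}b_l\ge(1-\kappa)\sum_{l>N}(1-b_l).$$

It suffices to find $c_l\in[0,1]$ with $\mu(c_l)\le b_l^2$ and $\sum_lc_l\ge n-N$. Indeed, we can then decrease the $c_l$ until their sum is $n-N$, and discard the set $S$ of Lemma 3.

In the complex case take $c_l=b_l$. In the real case solve $b_l=c_l-0.18\,c_l(1-c_l)$. The $c_l$ are nondecreasing in $l$. With $\gamma=0.18\,c_N$,
$$b_l\le(0.82+\gamma)c_l\quad(l\le N),\qquad 1-b_l\ge(1+\gamma)(1-c_l)\quad(l>N).$$
Since $0.85(1+\gamma)\ge0.82+\gamma$ for $\gamma\le0.18$, we obtain $\sum_{l\le N}c_l\ge\sum_{l>N}(1-c_l)$, as required. ∎

## Appendix B. Proof of Lemma 1

### B.1 Coordinates on the Grassmannian and the Complex Case

By invariance, assume $W^*W=\operatorname{diag}(x_1,\dots,x_q)$ with $x_1\ge\dots\ge x_q$. Sign symmetry gives $\langle P\rangle=\operatorname{diag}(\pi_1,\dots,\pi_q)$.

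For $i<j$, pair each $P$ with its conjugate under the transposition $(i\,j)$. The member with $P_{ii}\ge P_{jj}$ has at least as much weight as the other. Thus $\pi_1\ge\dots\ge\pi_q$, and $f=\sum_{j>r}\pi_j$.

We use a classical fact (Eaton, 1989, Chapter 7; Collins, 2005). The bottom $k\times r$ block $B$ of a uniformly distributed orthonormal $(k+r)\times r$ frame has density proportional to
$$\det(I-B^*B)^{\beta/2-1}\quad\text{on }\{\|B\|_{\rm op}<1\}.\tag{5}$$

The top block is $U(I-B^*B)^{1/2}$, with $U$ Haar distributed and independent of $B$. Multiply the frame on the right by $U^*$. Its blocks become $(I-M^*M)^{1/2}$ and $M=BU^*$, and $M$ again has density (5).

The diagonal blocks of $P$ are therefore $I-M^*M$ and $MM^*$. Consequently $f=\langle\|M\|^2\rangle$ and $\mathcal E=\langle Q\rangle$, where
$$Q(M)=\frac{\|W-WP\|^2-L_R(W)}\sigma=\frac1\sigma\sum_{i\le r,\ j\le k}(x_i-x_{r+j})|M_{ji}|^2 .$$
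Under $\langle\cdot\rangle$, the density of $M$ is proportional to (5) times $\exp(-\beta Q/2)$.

For $\beta=2$, the density (5) is constant. Condition on the ray through $M$. Then $Q$ either vanishes or is a Gamma variable of shape $rk$ and scale one, conditioned to lie below a threshold. Its mean is at most $rk$. This proves the complex case.

### B.2 A One-Dimensional Estimate

**Lemma 5.** *For $a\ge0$, let $u=u(a)$ be the mean of the density proportional to $t^{k/2-1}(1-t)^{-1/2}\exp(-at/2)$ on $(0,1)$. Then*
$$au-k\le\sqrt{ku/2}\qquad\text{and}\qquad au-k\le\Big(1+\sqrt{\tfrac{k+2}2}\Big)u .$$

*Proof.* Put $v=k/u$, $R=a-v$ and $x=v-k-1$, so that $au-k=Ru$. We have $u(0)=k/(k+1)$ and $u'=-\operatorname{Var}(t)/2$. Hence $x(0)=0$, $x'>0$, $R(0)<0$ and $R'=1-x'<1$.

Integrating the derivative of $t^{k/2}(1-t)^{1/2}\exp(-at/2)$ gives $a(u-u^2+2u')=k-(k+1)u$. Equivalently,
$$x'=\frac{1+\xi}2,\qquad R'=\frac{1-\xi}2,\qquad \xi=\frac{Rx}a.\tag{6}$$

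The first claim follows once we show $R<\sqrt{v/2}$. Suppose equality first occurs at $a_1$, with values $R_1$ and $x_1$. Then
$$2R_1^2=k+1+x_1,\qquad R_1\ge1,\qquad a_1=2R_1^2+R_1\le3R_1^2 .$$
At $a_1$ we have $4R_1R'\ge x'$ and $\xi=x_1/(2R_1+1)$. By (6),
$$x_1\le\frac{(2R_1+1)(4R_1-1)}{4R_1+1}<2R_1.\tag{7}$$
We contradict (7) in two steps. Let $a_0$ be the last zero of $R$ before $a_1$, and let $x_0=x(a_0)$. Thus $a_0=k+1+x_0$.

*Step 1: $x_0\ge R_1/2$.* On $(0,a_0]$ we have $R\ge a-a_0$, so $x'\ge\frac12-\frac{a_0-a}{2a}x$. Put $\omega=a_0/2\ge1$ and $\phi(s)=-\log(1-s)-s$. The power series of $\phi$ shows that $\omega\phi(s/\sqrt\omega)\le\phi(s)$. Using the integrating factor $a^\omega\exp(-a/2)$, we get
$$x_0\ge\omega\int_0^1e^{-\omega\phi(s)}ds\ge\sqrt\omega\int_0^1e^{-\phi(s)}ds=(e-2)\sqrt\omega\ge\tfrac12\sqrt{a_0}.$$
Hence $4x_0^2-x_0\ge k+1\ge2$, and in particular $x_0>3/4$.

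If $x_0<R_1/2$, then $R_1>3/2$. But (7) would also give
$$2R_1^2-2R_1<k+1\le4x_0^2-x_0<R_1^2-R_1/2,$$
which means $R_1<3/2$. This proves Step 1.

*Step 2: $x_1>2R_1$.* On $[a_0,a_1]$ we have $(x-R)'=\xi\ge0$, so $x\ge R+R_1/2$. Therefore $\xi\ge\eta:=s(s+\frac12)/3$, where $s=R/R_1$.

It follows that $x'\ge(1+2\eta+2\eta^2)R'$. This is immediate if $R'\le0$. Otherwise it follows from $(1+2\xi+2\xi^2)(1-\xi)\le1+\xi$. Integration gives
$$x_1\ge R_1\Big(\frac12+1+\frac7{18}+\frac{16}{135}\Big)>2R_1,$$
which contradicts (7).

For the second claim, put $b=\sqrt{(k+2)/2}$. If $R>1+b$, then $x-1>2R^2-k-2>4b$. Hence $(R-1)(x-1)>k+2$, which is the inequality $Rx>a$. By (6), $R'<0$ at every such point. Since $R(0)<0$, it follows that $R\le1+b$ everywhere. ∎

### B.3 Bounds (a) and (b)

Let $y$ be column $i$ of $M$, and let $Q_i$ be its contribution to $Q$. Let $M_0$ consist of the other columns. Put $A=I-M_0M_0^\top$ and $t=y^\top A^{-1}y$. Then
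$$\det(I-M^\top M)=(1-t)\det A.$$

Condition on $M_0$ and on the direction of $A^{-1/2}y$. Then $Q_i=at$ for some $a\ge0$, and $t$ has the density of Lemma 5.

With $w=\|M\|_{\rm op}^2<1$, we have $yy^\top\preceq wI-M_0M_0^\top\preceq wA$. So $t\le w$, and therefore $\langle t\rangle\le\min(1,f)$. Lemma 5 and Jensen's inequality give
$$\langle Q_i\rangle-k\le\sqrt{\tfrac k2\min(1,f)},\qquad 
\langle Q_i\rangle-k\le\Big(1+\sqrt{\tfrac{k+2}2}\Big)f .$$
Summing over the $r$ columns proves (a) and (b).

### B.4 Bound (c)

Let $m=\min(r,k)$ and $\nu=|k-r|$. Let $w_1,\dots,w_m$ be the squared singular values of $M$, labeled in random order, and condition on the singular vectors. Since
$$\sigma Q=\sum_{i\le r}x_i(M^\top M)_{ii}-\sum_{j\le k}x_{r+j}(MM^\top)_{jj},$$
we have $Q=\sum_la_lw_l$ with constants $a_l\ge0$. By the Jacobian of the SVD, the conditional density on $(0,1)^m$ is proportional to
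$$\prod_lw_l^{(\nu-1)/2}(1-w_l)^{-1/2}e^{-a_lw_l/2}\prod_{l<l'}|w_l-w_{l'}|.\tag{8}$$

**A logarithmic moment.** We first show that
$$\Big\langle-\sum_l\log(1-w_l)\Big\rangle\le26f\log q.\tag{9}$$

Condition also on all $w_{l'}$ with $l'\ne l$, and put $c=\sqrt{1-w_l}$. By (8), the density of $c$ is $|T(c)|$ times a positive nondecreasing function, where $T$ is a polynomial of degree at most $q$.

On an interval of length $\ell$, Markov's polynomial inequality states that $\sup|T'|\le(2q^2/\ell)\sup|T|$. It implies $\sup|T|\le(4q^2/\ell)\int|T|$. So the probability density proportional to $|T|$ on $[0,2^{-1/2}]$ is at most $6q^2$. Under this density, the mean of $-\log c^2$ is at most $2+2\log(6q^2)\le13\log q$. The nondecreasing factor can only lower this mean.

Thus the conditional mean of $-\log(1-w_l)$ given $w_l\ge\frac12$ is at most $13\log q$. On that event, $1\le2w_l$. On its complement, $-\log(1-w_l)\le2w_l$. Summing over $l$ proves (9).

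**Dilation and translation.** In the variables $z_l=(1-w_l)/w_l\in(0,\infty)$, the density (8) becomes
$$\rho(z)\propto\prod_lz_l^{-1/2}(1+z_l)^{-q/2}\exp\Big(-\frac{a_l}{2(1+z_l)}\Big)\prod_{l<l'}|z_l-z_{l'}| .$$
Differentiate $\int s^m\rho(sz)\,dz=1$ at $s=1$, and average over the singular vectors. This gives $\langle\sum_la_lw_l(1-w_l)\rangle=m(q-m)-qf$. Since $m(q-m)=rk$,
$$\mathcal E-rk=\Big\langle\sum_la_lw_l^2\Big\rangle-qf.\tag{10}$$

For $0<\delta\le1$ we have $\int_{(0,\infty)^m}\rho(z+\delta\mathbf 1)\,dz\le1$. Applying Jensen's inequality to $\log(\rho(z+\delta\mathbf 1)/\rho(z))$ yields
$$\Big\langle\sum_l\frac{\delta a_lw_l^2}{1+\delta w_l}\Big\rangle\le\Big\langle\sum_l\big[q\log(1+\delta w_l)+\log(1+\delta/z_l)\big]\Big\rangle\le\delta qf+26f\log q .$$
The last step uses $\log(1+\delta/z_l)\le-\log(1-w_l)$ and (9). Since $1+\delta w_l\le1+\delta$, equation (10) gives
$$\mathcal E-rk\le\Big(\delta q+\frac{52\log q}\delta\Big)f .$$
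Take $\delta=\sqrt{(\log q)/q}$. ∎

## Appendix C. Proof of Lemma 2

The map $F$ satisfies $F(UWV^\top)=UF(W)V^\top$ for orthogonal $U,V$. By this invariance and continuity, we may take $W$ diagonal with entries $s_1>\dots>s_q>0$. Then $F(W)$ is diagonal with entries $s_i\pi_i$.

Let $E_{ij}$ denote the matrix units. Differentiating the invariance along plane rotations gives the following eigenvectors of $H(W)$.

| Eigenvector | Eigenvalue | Lower bound |
|---|---|---|
| $E_{ij}+E_{ji}$, $i<j\le q$ | $\dfrac{s_i\pi_i-s_j\pi_j}{s_i-s_j}$ | $\pi_i$ |
| $E_{ij}-E_{ji}$, $i<j\le q$ | $\dfrac{s_i\pi_i+s_j\pi_j}{s_i+s_j}$ | $\dfrac{\pi_i+\pi_j}2$ |
| $E_{li}$, $l>q$ | $\pi_i$ | $\pi_i$ |

Since $H(W)$ is symmetric, the span of the $E_{ii}$ is also invariant. On this span, (2) gives $H(W)\succeq\operatorname{diag}(\pi_i)$.

These lower bounds are linear in $\pi$. With $\pi_{q+1}=0$, they give
$$H(W)\succeq\sum_{j=1}^q(\pi_j-\pi_{j+1})H_j,$$
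where $H_j$ is the lower-bound operator for $\pi=(1,\dots,1,0,\dots,0)$ with $j$ ones. Counting shows that $H_j$ has eigenvalue $1$ with multiplicity $pj$ and eigenvalue $\frac12$ with multiplicity $j(q-j)$. Its other eigenvalues vanish.

We also have $f=\sum_{l=1}^kl\,(\pi_{r+l}-\pi_{r+l+1})$. By monotonicity and superadditivity of $\tau_N$, it suffices to prove the claimed bounds for $H_{r+l}$, with $f$ replaced by $l$.

Let $N=d+s$ and $j=r+l$. The rank of $H_j$ minus $N$ is
$$\Delta=l(p+q-2r-l)-s.$$
Hence
$$\tau_N(H_j)\ge\max\big(\Delta/2,\ \Delta-j(q-j)/2\big).$$

For $s=0$, the first term is at least $l(p-r)/2$, because $l\le k$. For the other two bounds there are two cases.

- If $l\ge r$, then $j(q-j)/2\le l(k-l)$, so $\tau_N(H_j)\ge l(p-r)-s$. For $s=0$ this is at least $l(p+q-3r)/2$. For $s=r^2$ it is at least $l(k-r^2)$.
- If $l<r$, then $\Delta/2\ge l(p+q-3r)/2-s/2$. This is the required bound for $s=0$. For $s=r^2$ it is at least $l(k-r/2-r^2/2)\ge l(k-r^2)$. ∎
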